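# Precise Limits of Signal Recovery under Arbitrary Matrix Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal with $n$ independent identically distributed (iid) entries from noisy linear measurements, when the decoder has arbitrary partial knowledge of the measurement matrix. We prove that slightly more than $\log n$ pilots make every uncertainty about a matrix of bounded norm equivalent, up to $o(n)$ nats, to a known matrix with additive Gaussian noise. The order $\log n$ cannot be reduced. We then characterize exactly how much must be known about a Gaussian matrix to reach a given mean squared error or support error when measurements are plentiful. The usual additive uncertainty model is optimal among all models in the sparse limit, but can be arbitrarily wasteful at fixed sparsity.

## I. Introduction

A decoder that recovers $x\in\mathbb R^n$ from
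$$y=Hx+\sigma z\in\mathbb R^m \tag{1}$$
rarely knows $H$ exactly. Alrashdi, Ben Atitallah and Al-Naffouri [1] found the limiting mean squared error (MSE) and support recovery probability of the Box-Elastic Net (Box-EN),
$$\hat x=\arg\min_{x'\in[l,u]^n}\ |y-Ax'|^2+\lambda_1\|x'\|_1+\lambda_2|x'|^2, \tag{2}$$
under the additive model
$$A=\sqrt{1-\epsilon^2}\,H+\epsilon\,\Omega , \tag{3}$$
where $H$ and $\Omega$ are independent with iid $\mathcal N(0,1/n)$ entries. In this model, the unknown part of $H$ acts as extra Gaussian noise.

Earlier work follows two main lines. In sparse recovery, there are error bounds for particular estimators [2], [3], and message-passing and replica analyses for independent entrywise errors [4], [5]. In communications, treating the matrix error as Gaussian noise gives the standard lower bound on mutual information [6], [7]. This bound is known to be accurate for iid Gaussian errors [8].

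However, knowledge of a matrix may also come from a vector quantizer, a structured approximation or blind calibration. The remaining error is then dependent and non-Gaussian, and a good decoder might exploit its structure. Rate-limited descriptions have been studied for channel states [9] and for matrix multiplication [10], but those results do not say how much must be known about $H$ to invert (1).

This paper treats all forms of matrix knowledge at once.

- **Gaussian equivalence (Theorem 1).** Let $K/\log n\to\infty$. For most pilot counts $k<K$, the channel from $x$ to $y$ is within $o(n)$ nats of a linear Gaussian channel. The only assumption on the matrix is bounded norm.
- **Cost of matrix knowledge (Theorem 2).** For Gaussian $H$ and signal variance $\rho$, the performance of the channel $\Gamma^{1/2}x+w$, with $w$ standard Gaussian, can be obtained as $m/n\to\infty$ from
$$b(\Gamma)=\tfrac12\log\det(I+\rho\Gamma)+\tfrac{\sigma^2}{2}\operatorname{tr}\Gamma \tag{4}$$
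nats per column of $H$. No side information and no decoder beat the best choice of $\Gamma$.
- **Sparse limit (Theorem 3).** We find the sharp measurement threshold for a given number of nats per matrix entry, and show that (3) attains it.

The closest precedent for Theorem 1 is the conditional central limit theorem of Reeves and Pfister [11], [12]. With the roles of matrix and signal exchanged, it covers one scalar output and Gaussian inputs. Here there are order $n$ dependent outputs, and the inputs may be discrete. Our proof combines Stein kernels [13] with the pinning method [14], [15], including its von Neumann entropy form [16].

## II. Problem Setup

### A. System Model

In (1), $m=\lfloor\delta n\rfloor$, the constants $\delta,\sigma>0$ are fixed, and $z$ is standard Gaussian. The entries of $x$ are iid copies of a fixed sub-Gaussian variable $X$ with mean $\mu$ and variance $\rho>0$. The decoder observes $y$ and side information $S$, which takes values in a standard Borel space. The objects $(H,S)$, $x$ and $z$ are independent. We use two settings.

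- **(A)** The operator norm satisfies $\|H\|\le M$ almost surely. The law of $(H,S)$ is otherwise arbitrary.
- **(B)** $H$ has iid $\mathcal N(0,1/n)$ entries, with joint law $\mathcal G$. The law of $S$ given $H$ is arbitrary.

A *pilot* is a known pair $(x_t,y_t)$ generated by (1) with the same $H$ and a fresh signal and noise. Let $S_k$ consist of $S$ and $k$ pilots.

For any side information $\mathcal F$, write $h_j$ for the columns of $H$ and set
$$\hat H=\mathbb E[H|\mathcal F],\quad \tilde H=H-\hat H,\quad \Psi_j=\mathbb E[\tilde h_j\tilde h_j^T|\mathcal F],\quad \Sigma=\sum_j\Psi_j,\quad N=\rho\Sigma+\sigma^2I. \tag{5}$$
Under (A), $\sigma^2I\preceq N\preceq(\sigma^2+\rho M^2)I$. The associated Gaussian channel is
$$y^G=\hat Hx+N^{1/2}w, \tag{6}$$
where $w$ is standard Gaussian and independent of $(x,\mathcal F)$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms. Differential entropy is $h$, binary entropy is $H_b$, and $W_2$ is the quadratic Wasserstein distance. Logarithms are natural.

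### B. Performance Metrics

**Non-Gaussianity.** The distance between the true channel and (6) is
$$\Delta(\mathcal F)=\mathbb E\,\mathrm{KL}\big(P_{y|x,\mathcal F}\,\|\,\mathcal N(\hat Hx,N)\big). \tag{7}$$

**MSE and support error.** For an observation $O$, let
$$\mathcal E(O)=\inf_a\tfrac1n\mathbb E|\varphi(x)-a(O)|^2,$$
where $\varphi$ acts entrywise. For the MSE, $\varphi(t)=t$ and $a\in\mathbb R^n$. For the support error, $\varphi(t)=\mathbf 1_{\{t\ne0\}}$, $a\in\{0,1\}^n$, and $0<\mathbb P(X=0)<1$.

For a $d\times d$ matrix $\Gamma\succeq0$, let $\mathcal E(\Gamma)$ be the same per-entry error for the observation $\Gamma^{1/2}x+w$ in dimension $d$. Given $\mathcal F$, channel (6) has error $\mathcal E(\hat H^TN^{-1}\hat H)$.

**Cost of matrix knowledge.** Under (B), define
$$B_n(D,\delta)=\inf\{I(H;S)/n^2:\ \mathcal E(S,y)\le D\}. \tag{8}$$
We compare it with a quantity that involves no uncertainty:
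$$B_*(D)=\inf\{b(\Gamma)/d:\ d\ge1,\ \Gamma\in\mathbb R^{d\times d},\ \Gamma\succeq0,\ \mathcal E(\Gamma)\le D\}. \tag{9}$$
This function is finite and nonincreasing on $(0,\infty)$. Block-diagonal combinations show that it is midpoint convex, so it is continuous and convex.

## III. Approach and Proofs

Subsections B–E prove the Gaussian equivalence and its sharpness. Subsections F–H apply it. The resulting theorems are stated in Section IV. Constants $c,C>0$ depend only on the law of $X$ and on $\delta,\sigma,M$.

### A. Key Inequalities

We use five known results. All random vectors in them have finite second moments.

**(T1)** [13, Prop. 3.1] If $F$ is centered and $\mathbb E[F\psi(F)]=\mathbb E[\tau(F)\nabla\psi(F)]$ for all smooth test functions $\psi$, then $W_2^2(F,\mathcal N(0,I))\le\mathbb E\|\tau(F)-I\|_F^2$. The matrix $\tau$ is called a Stein kernel.

**(T2)** [17, Ch. 20] If $F,F'$ have densities and $F$ has Fisher information $J(F)<\infty$, then $h(F')\le h(F)+\sqrt{J(F)}\,W_2(F,F')$. This is the HWI inequality for Lebesgue measure.

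**(T3)** [18] $W_2^2(P,\mathcal N(a,N))\le2\|N\|\,\mathrm{KL}(P\|\mathcal N(a,N))$.

**(T4)** [19] For $P,P'\succeq0$ of unit trace, $\operatorname{tr}P'(\log P'-\log P)\ge\frac12\|P'-P\|_*^2$.

**(T5)** [20, Cor. 2.4] For a fixed matrix $G$ with $\|G\|\le2M$, we have $\mathbb P(|Gx|^2<\rho\|G\|_F^2/4)\le2e^{-c\|G\|_F^2}$.

Three elementary facts hold under (A). First, $\mathbb E xx^T=\rho I+\mu^2\mathbf 1\mathbf 1^T$ gives
$$\Delta(\mathcal F)=\tfrac12\mathbb E\log\det(2\pi eN)-h(y|x,\mathcal F)+\tfrac{\mu^2}{2}\mathbb E|N^{-1/2}\tilde H\mathbf 1|^2. \tag{10}$$
Second, the average of the pilot outputs estimates $\mu H\mathbf 1$. Hence, if $\mathcal F$ contains $k$ pilots,
$$\mu^2\,\mathbb E|\tilde H\mathbf 1|^2\le Cn/(k+1). \tag{11}$$
Third, each pilot adds at most $\mathbb E|Hx|^2/(2\sigma^2)\le Cn$ nats of information about $H$.

### B. Identifying the Stein Kernel

Assume (A) and $K/\log n\to\infty$, and fix $\eta\in(0,1)$. Since $X$ may be discrete, we first smooth it.

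Write $x_j=\mu+f_0(g_j)$ with $g$ standard Gaussian. Choose a smooth $f$ and a constant $L$ such that
$$|f'|\le L,\qquad \mathbb Ef(g_1)=0,\qquad \mathbb Ef(g_1)^2=\rho,\qquad \mathbb E(f(g_1)-f_0(g_1))^2\le\eta^2.$$
Constants $C_f$ may also depend on $f$. The function $q(t)=\int_0^1\mathbb Ef'(st+\sqrt{1-s^2}\,g_1)\,ds$ satisfies $|q|\le L$ and the Gaussian covariance identity
$$\mathbb E[f(g_1)\psi(g_1)]=\mathbb E[q(g_1)\psi'(g_1)].$$
Thus $a_j=q(g_j)f'(g_j)$ has $|a_j|\le L^2$ and $\mathbb Ea_j=\rho$.

Introduce *auxiliary pilots* $(g,Hf(g)+\sigma z)$, each with fresh $g$ and $z$. They are removed in Subsection D. Fix $k<K$, and let $\mathcal F_r$ consist of $S_k$ and the first $r$ auxiliary pilots.

Use (5) with $\mathcal F=\mathcal F_r$. Observing auxiliary pilot $r+1$ is the same as observing the centered vector
$$F=(g,v),\qquad v=\tilde Hf(g)+\sigma z.$$
Integrating by parts in $g$ and $z$ at fixed $H$ gives $\mathbb E[F\psi(F)|\mathcal F_r]=\mathbb E[\tau\nabla\psi(F)|\mathcal F_r]$, where
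$$\tau=\begin{pmatrix}I&\operatorname{diag}(f'(g))\tilde H^T\\ \tilde H\operatorname{diag}(q(g))&\sum_ja_j\tilde h_j\tilde h_j^T+\sigma^2I\end{pmatrix}. \tag{12}$$
So $\bar\tau=\mathbb E[\tau|\mathcal F_{r+1}]$ is a Stein kernel for the law of $F$ given $\mathcal F_r$.

### C. Simplifying the Kernel

We show that $\bar\tau$ is close to $\operatorname{diag}(I,N)$. Put $r_0=\lceil\sqrt{K\log n}\rceil$, so that $\log n\ll r_0\ll K$. Let $\bar{\mathbb E}$ denote expectation followed by averaging over $0\le r<r_0$. Define
$$d_j=\mathbb E[\tilde h_j|\mathcal F_{r+1}],\qquad\Psi_j'=\mathbb E[\tilde h_j\tilde h_j^T|\mathcal F_{r+1}].$$

*First moments.* As $r$ varies, the $d_j$ are the increments of a martingale bounded by $M$. Hence
$$\bar{\mathbb E}|d_j|^2\le M^2/r_0. \tag{13}$$

*Second moments.* Extend $h_j/M$ to the unit vector $e_j=(h_j/M,\sqrt{1-|h_j|^2/M^2})$, and let $P_r=\mathbb E[e_je_j^T|\mathcal F_r]$. The entropy $-\operatorname{tr}P_r\log P_r$ lies in $[0,\log(m+1)]$. Since $P_r$ is a martingale, the expected entropy decreases at step $r$ by $\mathbb E\operatorname{tr}P_{r+1}(\log P_{r+1}-\log P_r)$. By (T4),
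$$\bar{\mathbb E}\|P_{r+1}-P_r\|_*^2\le2\log(m+1)/r_0.$$
The matrix $\Psi_j'-\Psi_j+d_j\hat h_j^T+\hat h_jd_j^T$ is the upper-left $m\times m$ block of $M^2(P_{r+1}-P_r)$. Together with (13), this gives
$$\bar{\mathbb E}\|\Psi_j'-\Psi_j\|_*\le C\sqrt{(\log n)/r_0}. \tag{14}$$

*Column covariances.* The $f(g_j)$ are independent and centered, so
$$\rho\Psi_j=\mathbb E[\tilde h_jf(g_j)v^T|\mathcal F_r]=\mathbb E[d_jf(g_j)v^T|\mathcal F_r],\qquad \mathbb E[f(g_j)^2vv^T|\mathcal F_r]\preceq C_fI.$$
Take the inner product of the first identity with $\Psi_j$ and apply Cauchy–Schwarz. This yields $\|\Psi_j\|_F^2\le C_f\,\mathbb E[|d_j|^2|\mathcal F_r]$, and therefore
$$\bar{\mathbb E}\|\Psi_j\|_F^2\le C_f/r_0. \tag{15}$$

We now bound the blocks of $\bar\tau-\operatorname{diag}(I,N)$. By (13), the off-diagonal blocks have mean squared Frobenius norm at most $C_fn/r_0$. The lower-right block equals
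$$\sum_ja_j(\Psi_j'-\Psi_j)+\sum_j(a_j-\rho)\Psi_j .$$
The first sum has operator norm at most $8L^2M^2$. It is therefore controlled by (14) and the inequality $\|G\|_F^2\le\|G\|\,\|G\|_*$. In the second sum, the coefficients are centered, iid and independent of $\mathcal F_r$, so (15) applies. Altogether,
$$\bar{\mathbb E}\|\bar\tau-\operatorname{diag}(I,N)\|_F^2\le C_fn\sqrt{(\log n)/r_0}. \tag{16}$$

Apply (T1) to $\operatorname{diag}(I,N)^{-1/2}F$, conditionally on $\mathcal F_r$. The mean squared $W_2$ distance from $F$ to $\mathcal N(0,\operatorname{diag}(I,N))$ then obeys the bound in (16).

Given $H$ and $\mathcal F_r$, the score of $F$ is $(-g+\operatorname{diag}(f'(g))\tilde H^Tz/\sigma,\,-z/\sigma)$. Fisher information is convex under mixing, so $J(F)\le C_fn$ given $\mathcal F_r$. Apply (T2) and subtract $h(g)$. On average over $r$,
$$\tfrac12\mathbb E\log\det(2\pi eN)-h(v|g,\mathcal F_r)\le C_fn\big((\log n)/r_0\big)^{1/4}.$$

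To return to the true signal, condition on $(g,\mathcal F_r)$. The vector $\tilde Hx+\sigma z$ has Fisher information at most $m/\sigma^2$. Moreover, (11) gives
$$\mathbb E|\tilde H(x-f(g))|^2\le Cn\big(\eta^2+(k+1)^{-1}\big).$$
A second use of (T2) shows that
$$h(v|g,\mathcal F_r)\le h(y|x,\mathcal F_r)+Cn\big(\eta+(k+1)^{-1/2}\big).$$

Let $\omega$ consist of an independent uniform index $r\in\{0,\dots,r_0-1\}$ and the first $r$ auxiliary pilots. The same $\omega$ serves for every $k$. By (10) and (11), the quantity $\Delta_k^+=\Delta(S_k,\omega)$ satisfies
$$\Delta_k^+/n\le C\eta+C(k+1)^{-1/2}+C_f\big((\log n)/r_0\big)^{1/4}. \tag{17}$$

### D. Removing the Auxiliary Pilots

Let $\xi$ be true pilot number $k+1$, and put $\iota_k=I(\xi;\omega|S_k)$. The chain rule gives
$$\sum_{k<K}\iota_k\le I(H;\omega|S)\le Cnr_0.$$

For the pair $\Theta=(H,HH^T)$, define $\theta_k=\mathbb E[\Theta|S_k]$ and $\theta_k^+=\mathbb E[\Theta|S_k,\omega]$. Both are martingales in $k$ with squared Frobenius norm at most $Cn$. Since $\|\hat H\|\le M$, the correspondence between $\mathbb E[\Theta|\mathcal F]$ and $(\hat H,N)$ is Lipschitz in both directions.

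We claim that $S_{k+1}$ nearly determines $\theta_k^+$. Draw a copy $\omega'$ of $\omega$, conditionally independent given $S_{k+1}$. Let $Q$ and $Q'$ be the laws of $(x,y^G)$ built from $(S_k,\omega)$ and $(S_k,\omega')$, with parameters $(\hat H,N)$ and $(\hat H',N')$. Let $R$ be the law of $\xi$ given $(S_k,\omega,\omega')$. Conditional independence gives
$$\mathbb E\,\mathrm{KL}(R\|Q)=I(\xi;\omega'|S_k,\omega)+\Delta_k^+\le\iota_k+\Delta_k^+,$$
and the same bound holds for $Q'$. By Jensen's inequality,
$$\mathrm{KL}(R\|Q)+\mathrm{KL}(R\|Q')\ge-2\log\int\sqrt{dQ\,dQ'}.$$
With $\bar N=(N+N')/2$, the integral equals
$$\frac{(\det N\det N')^{1/4}}{(\det\bar N)^{1/2}}\ \mathbb E_x\exp\Big(-\tfrac18|\bar N^{-1/2}(\hat H-\hat H')x|^2\Big).$$
The first factor is at most $e^{-c\|N-N'\|_F^2}$, because $\log\det$ is strongly concave on positive definite matrices of bounded norm. The second is at most $3e^{-c\|\hat H-\hat H'\|_F^2}$ by (T5). Since $\omega$ and $\omega'$ are conditionally iid, we obtain the claim:
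$$\mathbb E\big\|\theta_k^+-\mathbb E[\theta_k^+|S_{k+1}]\big\|_F^2\le C(1+\iota_k+\Delta_k^+). \tag{18}$$

Next, use the decomposition
$$\theta_k^+-\theta_k=\big(\theta_k^+-\mathbb E[\theta_k^+|S_{k+1}]\big)+\mathbb E[\theta_k^+-\theta_{k+1}^+|S_{k+1}]+(\theta_{k+1}-\theta_k).$$
By orthogonality of martingale increments, the mean squares of the last two terms sum over $k$ to at most $Cn$. With (17) and (18), we get
$$\frac1{nK}\sum_{k<K}\mathbb E\|\theta_k^+-\theta_k\|_F^2\le C\eta+o(1).$$

Finally, conditioning reduces entropy, so (10) and (11) imply
$$\Delta(S_k)\le\Delta_k^++C\sqrt n\,\mathbb E\|\theta_k^+-\theta_k\|_F+Cn/(k+1).$$
Average over $k$, let $n\to\infty$, and then let $\eta\to0$. The constant $C$ does not depend on $f$, so
$$\frac1{nK}\sum_{k<K}\Delta(S_k)\longrightarrow0. \tag{19}$$
All the bounds are uniform over the laws allowed by (A).

### E. Necessity of Logarithmically Many Pilots

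Let $H$ be a uniform $n\times n$ permutation matrix, let $S$ be constant, and let $X$ be uniform on $\{\pm1\}$. Row $i$ of $\hat H=\mathbb E[H|S_k]$ is the posterior law $p_i$ of the position of the nonzero entry in row $i$.

Each pilot reveals at most $n\log2$ nats, so the expected entropies of the $p_i$ sum to at least $\log n!-kn\log2$. By Fano's inequality, the entropy of $p_i$ is at most $\log2+(1-\max p_i)\log n$. Since $|p_i|^2\le\max p_i$,
$$\mathbb E\|\hat H\|_F^2\le n(k+2)/\log n.$$

Here $N=(1+\sigma^2)I-\hat H\hat H^T$, and $h(y|x,S_k)\le h(y)=n\,h(X+\sigma z_1)$. Thus (10) gives
$$\frac{\Delta(S_k)}n\ge\Big[\tfrac12\log\big(2\pi e(1+\sigma^2)\big)-h(X+\sigma z_1)\Big]-\frac{k+2}{2\sigma^2\log n}. \tag{20}$$
The bracket is a positive constant because $X+\sigma z_1$ is not Gaussian.

### F. Applying the Gaussian Equivalence

Assume (B), with $\mathcal E(S,y)\le D$. To bound (8) from below, we may suppose $I(H;S)=O(n^2)$.

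Condition on the event $\|H\|\le2+\sqrt\delta$, whose probability $p_n$ tends to one. Then (A) holds and the error is at most $D/p_n$. Also,
$$\mathbb E\,\mathrm{KL}(P_{H|S}\|\mathcal G)\le(I(H;S)+\log2)/p_n.$$

Fix $\sigma_1\in(0,\sigma]$, and apply (19) at noise level $\sigma_1$ with $K=\lceil\log^2n\rceil$. Some $k\in[K/2,K)$ has $\Delta(S_k)=o(n)$. These pilots add $o(n^2)$ nats. From now on, (5) refers to $S_k$ and $\sigma_1$.

*The cost of the Gaussian channel.* For each value of $S_k$, the posterior entropy of $H$ is at most
$$\tfrac12\sum_j\log\det(2\pi e\Psi_j)\le\tfrac n2\log\det(2\pi e\Sigma/n).$$
Substituting this into the relative entropy with respect to $\mathcal G$ gives
$$\tfrac n2\,\mathbb E\big[\operatorname{tr}(\hat H\hat H^T+\Sigma)-m-\log\det\Sigma\big]\le I(H;S)+o(n^2). \tag{21}$$
Put $\Gamma=\hat H^TN^{-1}\hat H$ and $Z=\Sigma^{1/2}(I+\rho N^{-1/2}\hat H\hat H^TN^{-1/2})\Sigma^{1/2}$. Since $\rho\Sigma N^{-1}=I-\sigma_1^2N^{-1}$, the bracket in (21) equals
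$$\log\det(I+\rho\Gamma)+\sigma_1^2\operatorname{tr}\Gamma+(\operatorname{tr}Z-m-\log\det Z).$$
The last term is nonnegative. Hence
$$\mathbb E\,b(\Gamma)/n\le(\sigma/\sigma_1)^2\,I(H;S)/n^2+o(1). \tag{22}$$

*Comparing the channels.* Now take $\sigma_1<\sigma$. Write $y=y'+\sigma_2z'$, where $y'$ has noise level $\sigma_1$ and $\sigma_2^2=\sigma^2-\sigma_1^2$. Apply (T3) conditionally on $(x,S_k)$. It couples $y'$ with $y^G$, independently of $z'$, so that $\mathbb E|y'-y^G|^2=o(n)$. For $O=(S_k,y^G)$,
$$I(x;y|O)\le h(y-y^G)-h(\sigma_2z')\le\frac{\mathbb E|y'-y^G|^2}{2\sigma_2^2}=o(n). \tag{23}$$

*Comparing the errors.* Near a phase transition, even $o(n)$ nats can change the optimal error. We compensate by observing a few signal entries.

Fix $\eta>0$, and let $\tilde x=\sqrt s\,x+w'$ with fresh standard Gaussian noise. For large $s$, there is a bounded function $\psi$ with $\mathbb E(\varphi(x_1)-\psi(\tilde x_1))^2\le\eta^2$. Let $\ell\ge1$ bound $|\psi|$, and choose $t\in(0,1)$ with $4\ell^2t\le\eta^2$ and $t\,b(s)\le\eta$.

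Apply the chain rule to the first $\lceil tn\rceil$ entries of $\tilde x$ in a random order. By (23), there is a fixed index set $E$ with $|E|\le tn$ such that the average of $I(\tilde x_j;y|O,\tilde x_E)$ over $j\notin E$ is $o(1)$.

Let $a(S,y)$ be the optimal decoder, clipped to $[-\ell,\ell]$. Draw $y''$ from the law of $y$ given $(O,\tilde x_E)$, independently of everything else. By Pinsker's inequality, $(O,\tilde x_j,y)$ and $(O,\tilde x_j,y'')$ are $o(1)$ apart in total variation, on average over $j\notin E$. Therefore
$$\tfrac1n\mathbb E|\psi(\tilde x)-a(S,y'')|^2\le(\sqrt D+\eta)^2+4\ell^2t+o(1).$$
The triangle inequality gives $\mathcal E(O,\tilde x_E)\le(\sqrt D+3\eta)^2+o(1)$.

Given $S_k$, the pair $(y^G,\tilde x_E)$ is a linear Gaussian channel with error $\mathcal E(\Gamma+sI_E)$, where $I_E$ projects onto the coordinates in $E$. The function $b$ is subadditive. By (9), Jensen's inequality and (22),
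$$B_*\big(\mathcal E(O,\tilde x_E)\big)\le\mathbb E\,b(\Gamma+sI_E)/n\le(\sigma/\sigma_1)^2I(H;S)/n^2+\eta+o(1).$$
Let $n\to\infty$, then $\eta\to0$ and $\sigma_1\to\sigma$. This proves, for every $\delta$,
$$\liminf_nB_n(D,\delta)\ge B_*(D). \tag{24}$$

### G. A Matching Construction

We attain (24) by describing an equalizer for $H$. Fix a $d\times d$ matrix $\Gamma$ with $\mathcal E(\Gamma)<D$, and put
$$\Sigma_0=(I+\rho\Gamma)^{-1},\qquad N_0=\rho\Sigma_0+\sigma^2I,\qquad G_0=(N_0\Gamma)^{1/2}.$$
These matrices commute, and they satisfy
$$G_0N_0^{-1}G_0=\Gamma,\qquad\operatorname{tr}(G_0^2+\Sigma_0)-d-\log\det\Sigma_0=2b(\Gamma). \tag{25}$$

Repeat $G_0$ and $\Sigma_0$ along the diagonal to form $n\times n$ matrices $G_1$ and $\Sigma_1$. Pad them with zeros and ones, respectively, on the fewer than $d$ remaining diagonal positions. Let $\Pi=I-(1-1/n)\mathbf 1\mathbf 1^T/n$, which suppresses the signal mean and has determinant $1/n$.

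For $\delta>1$, let $H^\dagger=(H^TH)^{-1}H^T$ and define
$$T=G_1+\Sigma_1^{1/2}W\Pi,\qquad S=TH^\dagger+\Xi(I-HH^\dagger).$$
Here $W\in\mathbb R^{n\times n}$ has iid $\mathcal N(0,1/n)$ entries and $\Xi\in\mathbb R^{n\times m}$ has iid $\mathcal N(0,1/m)$ entries. Both are independent of everything else.

*Information.* Condition on $H$. On the orthogonal complement of the range of $H$, the matrix $S$ has the law of $\Xi$. On the range, it is independently represented by $T(H^TH)^{-1/2}$ in the orthonormal basis $H(H^TH)^{-1/2}$. Hence $I(H;S)$ is at most
$$\mathbb E\,\mathrm{KL}(P_{S|H}\|P_\Xi)=\tfrac m2\mathbb E\operatorname{tr}[T^TT(H^TH)^{-1}]-\tfrac{n^2}2-\tfrac n2\log\det\Sigma_1+n\log n+\tfrac n2\mathbb E\log\det(\tfrac nmH^TH).$$
The last term is nonpositive by Jensen's inequality, and $\mathbb E(H^TH)^{-1}=\frac n{m-n-1}I$. Using (25),
$$\limsup_n\frac{I(H;S)}{n^2}\le\frac{b(\Gamma)}d+\frac{\operatorname{tr}(G_0^2+\Sigma_0)}{2d(\delta-1)}.$$

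*Error.* Since $SH=T$, the decoder can compute
$$Sy=G_1x+\Sigma_1^{1/2}W\Pi x+\sigma Sz.$$
We have $|\Pi x|^2/n\to\rho$ in probability, and
$$SS^T=T(H^TH)^{-1}T^T+\Xi(I-HH^\dagger)\Xi^T.$$
The matrix $H^TH$ is orthogonally invariant and independent of $T$. So each full diagonal block of $SS^T$ converges in probability to
$$V_\delta=\frac{G_0^2+\Sigma_0}{\delta-1}+\Big(1-\frac1\delta\Big)I.$$

The full blocks of $(x,Sy)$ are identically distributed. Each converges in law to the input and output of a channel with matrix $G_0$ and independent Gaussian noise of covariance $\rho\Sigma_0+\sigma^2V_\delta$. This covariance tends to $N_0$ as $\delta\to\infty$.

By (25) and approximation, the channel $(G_0,N_0)$ has a bounded, almost everywhere continuous decoder with error below $D$. Apply it to each block. For large $\delta$ and then large $n$, the overall error is below $D$. Continuity of $B_*$ now gives
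$$\limsup_{\delta\to\infty}\ \limsup_nB_n(D,\delta)\le B_*(D). \tag{26}$$

### H. Analysis of the Sparse Limit

Assume (B) and use the support error. Let $X\sim\mathrm{Bernoulli}(\kappa)$, $\sigma^2=\kappa/\mathrm{SNR}$ and $\delta=\beta H_b(\kappa)$. For $\epsilon\in(0,1)$, put
$$\beta_*=2\Big/\log\frac{1+\mathrm{SNR}}{1+\epsilon^2\,\mathrm{SNR}}. \tag{27}$$

*Converse.* Suppose $I(H;S)\le mn\log(1/\epsilon)$, which is the information carried by (3). Condition and choose $k$ as in Subsection F, with $\sigma_1=\sigma$. Since $\mathbb E\operatorname{tr}(\hat H\hat H^T+\Sigma)=m+o(n)$, inequality (21) gives
$$\mathbb E\log\det\Sigma\ge m\log\epsilon^2-o(n).$$
By (10) and the convexity of $t\mapsto\log(\sigma^2+\rho e^t)$,
$$h(y|x,S_k)\ge\tfrac m2\log\big(2\pi e(\sigma^2+\rho\epsilon^2)\big)-o(n).$$
By (11), $h(y|S_k)\le\frac m2\log(2\pi e(\sigma^2+\rho))+o(n)$. As $\rho\le\kappa$, these bounds give $I(x;y|S_k)\le m/\beta_*+o(n)$. Fano's inequality, applied to each entry, yields
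$$H_b\big(\liminf_n\mathcal E(S,y)\big)\ge(1-\beta/\beta_*)H_b(\kappa). \tag{28}$$
Since $H_b(\alpha\kappa)/H_b(\kappa)\to\alpha$ as $\kappa\to0$, the limiting error is at least $(1-\beta/\beta_*-o(1))\kappa$.

*Achievability.* Let $\beta>\beta_*$ and $S=A$ from (3). The argument is a standard least-squares union bound, as in [21]. Put $\gamma^2=1-\epsilon^2$ and $\nu=\sigma^2+\epsilon^2\kappa$. Given $x$, the vector $y-\gamma Ax$ is independent of $A$, with iid Gaussian entries of variance $\sigma^2+\epsilon^2|x|^2/n$.

The decoder minimizes $|y-\gamma A\mathbf 1_U|$ over sets $U$ whose size is within $n^{2/3}$ of $\kappa n$. We condition on a true support $U_0$ of such a size, which occurs with probability tending to one.

Fix $\eta,\alpha_0\in(0,1)$. Except with probability $2^{|U_0|+1}e^{-c\eta^2m}$, where $c$ is absolute, every $U'\subseteq U_0$ satisfies
$$|y-\gamma A\mathbf 1_{U'}|^2/m\in(1\pm\eta)\big(\nu+\gamma^2|U_0\setminus U'|/n\big).$$
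This probability vanishes for small $\kappa$, because $\delta/\kappa\to\infty$ as $\kappa\to0$.

Consider a candidate with $|U\setminus U_0|=\alpha\kappa n$, where $\alpha_0\le\alpha\le1+o(1)$. The vector $\gamma A\mathbf 1_{U\setminus U_0}$ is $\mathcal N(0,\alpha\gamma^2\kappa I)$, independently of $y$ and the columns in $U_0$. On the event above, apply Markov's inequality to $\exp(-|y-\gamma A\mathbf 1_U|^2/(2\nu))$. The conditional probability that $U$ fits at least as well as $U_0$ is at most
$$\exp\Big(-\tfrac m2\log(1+\alpha\gamma^2\kappa/\nu)+\eta m+o(n)\Big)\le\exp\big(-m(\alpha/\beta_*-\eta)+o(n)\big),$$
where we used concavity of the logarithm.

There are at most $\exp(n\alpha H_b(\kappa)+2\kappa n)$ such candidates, and at most $n$ values of $\alpha$. The union bound therefore vanishes once $\eta$, and then $\kappa$, are small enough. Hence
$$\limsup_n\mathcal E(A,y)\le2\alpha_0\kappa\quad\text{for all sufficiently small }\kappa. \tag{29}$$

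## IV. Main Results

Equations (19) and (20) establish the first theorem.

**Theorem 1 (Gaussian equivalence).** *Assume (A). If $K/\log n\to\infty$, then, uniformly over the joint laws of $(H,S)$,*
$$\frac1{nK}\sum_{k=0}^{K-1}\mathbb E\,\mathrm{KL}\Big(P_{y|x,S_k}\,\Big\|\,\mathcal N\big(\hat H_kx,\ \rho\Sigma_k+\sigma^2I\big)\Big)\longrightarrow0,$$
*where $\hat H_k$ and $\Sigma_k$ are given by (5) with $\mathcal F=S_k$. The order $\log n$ is necessary. For uniform $\pm1$ signals and every $\sigma>0$, there are laws satisfying (A) and a constant $c>0$ such that $\Delta(S_k)\ge cn$ for all $k\le c\log n$ and all large $n$.*

*Remark 1 (Box-EN).* For $\lambda_2>0$ and any $A$, the solution of (2) is $1/(2\sqrt{\lambda_2})$-Lipschitz in $y$. For any $A$ computed from $S_k$, (T3) therefore gives a coupling with
$$\mathbb E|\hat x(y)-\hat x(y^G)|^2\le C\Delta(S_k)/\lambda_2.$$
For most $k$, the analysis of the Box-EN under arbitrary uncertainty thus reduces to its analysis on the known Gaussian channel (6).

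*Remark 2 (Worst-Case Noise Bound).* Let $X$ be centered Gaussian, and let $I_G=\frac12\mathbb E\log\det(I+\rho\hat H^TN^{-1}\hat H)$. The classical bound [6], [7] states that $I(x;y|S_k)\ge I_G$. Identity (10) and the Gaussian bound on $h(y|S_k)$ give $I(x;y|S_k)\le I_G+\Delta(S_k)$. So, for most $k$, the classical bound is tight to $o(n)$ for every form of channel knowledge.

Equations (24) and (26) establish the second theorem.

**Theorem 2 (Cost of matrix knowledge).** *Assume (B), use either the MSE or the support error, and let $D>0$. For every $\delta>0$,*
$$\liminf_{n\to\infty}B_n(D,\delta)\ \ge\ B_*(D)=\inf_{d,\ \Gamma:\ \mathcal E(\Gamma)\le D}\ \frac{\log\det(I_d+\rho\Gamma)+\sigma^2\operatorname{tr}\Gamma}{2d}.$$
*Moreover, $\lim_{\delta\to\infty}\limsup_{n\to\infty}B_n(D,\delta)=B_*(D)$.*

*Remark 1 (Description Length).* By one-shot lossy source coding [22], the same result holds with $I(H;S)$ replaced by the expected length, in nats, of a prefix-free description of $H$.

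*Remark 2 (Gaussian Signals).* For Gaussian $X$, the MSE and $D\le\rho$,
$$B_*(D)=\frac12\log\frac\rho D+\frac{\sigma^2}2\Big(\frac1D-\frac1\rho\Big).$$
Indeed, an eigenvalue $s$ of $\Gamma$ contributes error $\rho/(1+\rho s)$. Its cost is the displayed convex function of that error, so equal eigenvalues are optimal.

*Remark 3 (Sparse Bernoulli Signals).* For $X\sim\mathrm{Bernoulli}(\kappa)$ and either metric,
$$B_*(D)=(4\sigma^2+o(1))\log(1/D)\qquad(D\to0).$$
The scalar error is $\mathcal E(s)=e^{-(1+o(1))s/8}$, which gives the upper bound. Revealing all other entries shows that $\mathcal E(\Gamma)\ge\frac1d\sum_j\mathcal E(\Gamma_{jj})$. Jensen's inequality for the exponential then forces $\operatorname{tr}\Gamma/d\ge(8-o(1))\log(1/D)$.

*Remark 4 (Penalty of the Additive Model).* Consider the same signals under (3), with $\mathrm{SNR}=\kappa/\sigma^2$. A decoder that knows all other entries sees, in the limit, the scalar channel with $s=\delta(1-\epsilon^2)/(\sigma^2+\epsilon^2\kappa)$. The information cost is $\delta\log(1/\epsilon)$. Whatever $\delta$ and $\epsilon$ are used, reaching error $D\to0$ therefore costs at least $(\Lambda-o(1))B_*(D)$, where
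$$\Lambda=\inf_{0<t<1}\frac{(1+t\,\mathrm{SNR})\log(1/t)}{1-t}.$$
The inequality $\log(1/t)\ge2(1-t)/(1+t)$ gives $\Lambda=1+\mathrm{SNR}$ when $\mathrm{SNR}\le1$. Splitting the range at $t=\mathrm{SNR}^{-1/2}$ shows that $\Lambda\to\infty$ as $\mathrm{SNR}\to\infty$.

Equations (28) and (29) show that the additive model is optimal when the sparsity vanishes.

**Theorem 3 (Sharp threshold in the sparse limit).** *Assume (B) and use the support error. Fix $\beta>0$, $\mathrm{SNR}>0$ and $\epsilon\in(0,1)$. Let $X\sim\mathrm{Bernoulli}(\kappa)$, $\sigma^2=\kappa/\mathrm{SNR}$ and $\delta=\beta H_b(\kappa)$, and define $\beta_*$ by (27).*

1. *If $\beta<\beta_*$, all side information with $I(H;S)\le mn\log(1/\epsilon)$ satisfies*
$$\liminf_{\kappa\to0}\ \liminf_{n\to\infty}\ \mathcal E(S,y)/\kappa\ \ge\ 1-\beta/\beta_*.$$
2. *If $\beta>\beta_*$, the additive model (3), which has exactly this information, satisfies*
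$$\lim_{\kappa\to0}\ \limsup_{n\to\infty}\ \mathcal E(A,y)/\kappa=0.$$

*Remark 1 (Known Matrix).* As $\epsilon\to0$, (27) becomes the all-or-nothing threshold of [23]. The new part of Theorem 3 is the converse over all side information.

## V. Numerical Results

The values below are evaluations of the formulas; no simulations are reported. The table gives the factor $\Lambda$ from Remark 4.

| SNR | 0.5 | 1 | 10 | 100 |
|---|---|---|---|---|
| $\Lambda$ | 1.50 | 2.00 | 4.69 | 7.47 |

The experiments in [1] use $\mathrm{SNR}=0.5$ and $\epsilon^2=0.1$, or about $1.66$ bits per matrix entry. For these values, $\beta_*\approx5.61$, compared with $4.93$ for a known matrix. In the sparse limit, no description of the same length can reduce this 14% overhead in measurements.

## VI. Conclusions

We have shown that a nearly logarithmic number of pilots reduces arbitrary uncertainty about a bounded matrix to additive Gaussian noise, and that logarithmically many are necessary. This reduction gives the exact cost of knowing a Gaussian matrix when measurements are plentiful, and a sharp threshold in the sparse limit.

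Three questions remain open. For a general prior, (9) is an optimization over all dimensions, and we have no single-letter form. At fixed $\delta$ and fixed sparsity, we do not determine the exact cost. Finally, we do not know whether the optimal trade-off can be reached in polynomial time.
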